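# Shrinkage in the plane: self-similar errors and the critical dimension of Stein's phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Stein's phenomenon occurs in two dimensions when the errors are uniformly distributed on the Sierpiński gasket or carpet. More generally, for a nondegenerate self-similar error law with an integer base and digits in a lattice, the usual estimator in a $d$-dimensional shift model is admissible under quadratic loss if and only if $d=1$, or $d=2$ and the law has a density. Planar inadmissibility persists under generic smooth reweightings of the law, and it holds for all but countably many sufficiently large bases. The improvement is strict on a dense set of parameters, which is necessarily Lebesgue null. We also decide admissibility when the error is the exit point of Brownian motion from a bounded convex planar domain.

*AMS subject classifications.* Primary 62C15; secondary 28A80, 60J65.

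*Key words and phrases.* Admissibility, integration by parts, quadratic loss, self-similar measure, shift model, singular distribution.

---

Suppose that we observe $X=\theta+Z$, where $\theta\in\mathbf R^d$ is unknown and $Z$ has a known distribution with mean zero and nonsingular covariance, and that we estimate $\theta$ under quadratic loss. For normal errors, Stein (1956) found that $X$ is inadmissible exactly when $d\ge3$. Under moment conditions, the threshold is the same for every error law with a density [Stein (1959), James and Stein (1961), Brown (1966)]. The accepted explanation is the recurrence of planar diffusions and random walks [Brown (1971), Eaton (1992)].

Evans and Stark (1996) drew attention to singular errors, including those carried by fractals, and approached the case $d\geq3$ by stopping a transient Brownian motion. [Fathi, Goldstein, Reinert and Saumard (2022) point out a gap in their integration by parts, which we do not use.] Is 3 still the critical dimension for such errors? For $d\le2$ the classical arguments only exclude improvements on a set of parameters of positive Lebesgue measure.

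The closest earlier result known to us is Blackwell's (1951) example of a discrete law on the line for which $X$ is inadmissible. There, rationally independent atoms supply hidden coordinates; compare Portnoy (1975) and Berger (1976) on estimating some of the coordinates of a location vector. Labouriau (2026) has recently studied trigonometric estimating functions for the Cantor shift family.

We show that for the classical fractals the critical dimension is 2. Fix $b>1$, and let $D_1,D_2,\dots$ be i.i.d. "digits" whose support $\mathcal D\subset\mathbf R^d$ is finite and lies in no affine hyperplane. Put

$$W_n=\sum_{k\ge1}b^{-k}D_{n+k},\qquad W=W_0. \tag{1}$$

Call $W$ *integral* if $b$ is an integer and $\mathcal D$ lies in a lattice $\Lambda$. Examples are the natural measures on the middle-thirds Cantor set, its Cartesian powers, and the Sierpiński gasket and carpet. Unequal probabilities and overlapping pieces are allowed. Write $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbf Z\}$.

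**THEOREM 1.** *Let $W$ be integral and $Z=W-\mathbf E[W]$. Then $X$ is admissible if and only if $d=1$, or $d=2$ and $W$ has a Lebesgue density. A density exists if and only if $\mathbf E[e^{i\xi\cdot W}]=0$ for all nonzero $\xi\in\Lambda^*$.*

The main assertion is inadmissibility in the plane, which holds more generally. Call $W$ *separated* if distinct sequences $(t_k)$ in $\mathcal D-\mathcal D$ have distinct sums $\sum_k b^{-k}t_k$. For any $\mathcal D$, this is so once $b$ is large enough; for $\mathcal D=\{0,1\}^2$ it suffices that $b>3$.

**THEOREM 2.** *Let $d=2$, and suppose that one of the following holds:*

(i) *$W$ is integral and has no density;*

(ii) *$W$ is separated, $b$ is rational and $\mathcal D$ lies in a lattice;*

(iii) *$W$ is separated and $b$ is transcendental over the field generated by the coordinates of the digits.*

*Let $f$ be a positive $C^2$ function on $\mathbf R^2$ with $\mathbf E[f(W)]=1$, put $c=\mathbf E[f(W)W]$, and suppose that*

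$$M=I+\mathbf E[(W-c)\nabla f(W)^{\mathsf T}] \tag{2}$$

*is nonsingular, as it is when $f\equiv1$. Let the error law be $B\mapsto\mathbf E[f(W);\,W-c\in B]$.*

*Then there is a bounded Borel function $g$ such that, for all sufficiently small $a>0$, the risk of $X-ag(X)$ is at most that of $X$ for every $\theta$, and is strictly smaller on a dense set. In case* (i) *this set has Hausdorff dimension 2.*

The planar analogue of Evans and Stark's class of errors contains the Brownian exit laws. For convex domains, a much more elementary argument gives a complete answer. A *side* is a maximal nondegenerate segment in the boundary.

**THEOREM 3.** *Let $Z$ be the exit point of planar Brownian motion, started at 0, from a bounded convex open set $O\ni0$. For each direction $e$, let $S_e$ be the union of the sides parallel to $e$. Then $X$ is admissible if and only if $Z$ lies on a side almost surely and $\mathbf E[Z;\,Z\in S_e]=0$ for every $e$. In particular, for a regular polygon centered at 0, $X$ is admissible if and only if the number of sides is even.*

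Singularity alone does not account for Theorem 2, as the case $d=1$ and Remark 1 show. The error law is not singular with respect to its translates by the vectors in $b^{-k}(\mathcal D-\mathcal D)$, and these generate a dense group. A change that helps at one parameter must therefore be paid for at others.

The idea of the proof is as follows. Shrinking along a vector field gains where its divergence is positive and loses where it is negative. We multiply the field by a function $H$ of the position of $X$ and of a block of its fine digits. We choose $H$ so that a version of Stein's (1981) integration by parts survives, and so that $H$ is small where the loss occurs. The remaining loss is repaid by a second field, which acts on a larger disc and uses finer digits, and so on. The amounts to be repaid decrease geometrically, while in the plane the quadratic cost grows only as the logarithm of the radius.

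Until Theorem 2 is proved, we assume its hypotheses. The symbol $\mathbf E$ refers to i.i.d. digits, and the weight $f(W)$ is written explicitly. Put
$$Z=W-c,\qquad X=\theta+Z,\qquad \Sigma=\mathbf E[f(W)ZZ^{\mathsf T}],\qquad \mathcal T_n=\sigma(D_k:k>n).$$
Let $\Delta_+$ and $\Delta_-$ be the additive groups generated by $\bigcup_{k\ge1}b^{-k}\mathcal D$ and $\bigcup_{k\ge0}b^k\mathcal D$, respectively. The group $\Delta_+$ is countable and dense. We first show that a phase of each tail $W_n$ can be read from the data, up to a constant factor.

**LEMMA 1.** *There are $\xi\ne0$ with $\mathbf E[e^{i\xi\cdot W}]\ne0$, and Borel functions $\chi_n$ with $|\chi_n|\le1$, such that for every $\theta$ and $n$,*

$$\chi_n(X)=u_n(\theta)e^{i\xi\cdot W_n}\quad\text{a.s.}, \tag{3}$$

*where $u_n(\theta)$ is nonrandom. If $\theta\in\Delta_+$, then $u_n(\theta)=1$ for all large $n$. In case* (i), *$\xi\in\Lambda^*$ and $u_n(\theta)=e^{ib^n\xi\cdot\theta}$.*

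PROOF. If the characteristic function of $W$ vanishes on $\Lambda^*\setminus\{0\}$ for some lattice $\Lambda$, then $W$ is uniform modulo $\Lambda$ and so has a density. In case (i) we may therefore choose $\xi\in\Lambda^*$. Since $b^nW-W_n\in\Lambda$, the functions $\chi_n(x)=e^{ib^n\xi\cdot(x+c)}$ have the required properties.

In cases (ii) and (iii), let $K$ be the support of $W$. If the event $\{W+t\in K\}$ is nonempty, then $t=\sum b^{-k}t_k$ for a unique sequence in $\mathcal D-\mathcal D$, and the event is $\{D_k+t_k\in\mathcal D\text{ for all }k\}$. Each nonzero $t_k$ excludes at least one digit. Hence the event is null unless only finitely many $t_k$ are nonzero, in which case $t\in\Delta_+$. In particular, $t\mapsto\mathbf P(W+t\in K)$ is discontinuous at 0, so $W$ has no density.

The group $\Delta_-\cap\Delta_+$ is contained in a lattice $\Lambda$. In case (ii), the lattice containing $\mathcal D$ will do, because the numerator and denominator of $b$ are coprime. In case (iii), the intersection is $\{0\}$. Choose $\xi\in\Lambda^*$ as before. Then $\psi(\gamma_-+\gamma_+)=e^{i\xi\cdot\gamma_+}$, for $\gamma_\pm\in\Delta_\pm$, is a well-defined character of $\Delta_-+\Delta_+$.

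Put $\chi_n(x)=0$ if $x+c\notin\Delta_++K$. Otherwise, write $x+c=\gamma+\sum b^{-k}d_k$ with $d_k\in\mathcal D$, using the first possible $\gamma$ in a fixed enumeration of $\Delta_+$, and put
$$\chi_n(x)=\psi(b^n\gamma)\exp\Big(i\xi\cdot\sum_{k\ge1}b^{-k}d_{n+k}\Big).$$
For $\theta\notin\Delta_+$, (3) holds with $u_n(\theta)=0$. For $\theta\in\Delta_+$, almost surely only finitely many of the differences $d_k-D_k$ are nonzero, and $\sum b^{-k}(d_k-D_k)=\theta-\gamma$. The exponential then equals $\psi(b^n(\theta-\gamma))e^{i\xi\cdot W_n}$, so (3) holds with $u_n(\theta)=\psi(b^n\theta)$. □

Next we construct $H$. The construction exploits the failure of certain phases to be additive, and was suggested by the theorem of Beurling and Helson (1953), although that theorem is not needed.

Put $\eta=1/128$. For a finite set $J$ of positive integers, let $\mathcal U$ be the closed unit polydisc in $\mathbf C^J$, and let $e_n=(e^{i\xi\cdot W_{n+j}})_{j\in J}$. Products in $\mathbf C^J$ are taken coordinatewise.

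**LEMMA 2.** *There are a finite set $J$, a point $x^*\in\mathbf R^2$ and a smooth real function $H$ on $\mathbf R^2\times\mathbf C^J$ such that, with $h=H(0,\cdot)$, for all $x\in\mathbf R^2$ and $u\in\mathcal U$,*

$$\mathbf E\big[\Sigma\nabla_xH(x,ue_0)+H(x,ue_0)\,M(W-\mathbf E[W])\big]=0, \tag{4}$$

$$h\ge\eta/2,\qquad \mathbf E[\log h(e_0)]>0, \tag{5}$$

$$H(x^*,u)<\eta. \tag{6}$$

PROOF. Put $\phi(s)=\mathbf E[e^{is\xi\cdot W}]$ and $\kappa=|\phi(1)|^2>0$. Since $\phi(1)=\prod_k\mathbf E[\exp(ib^{-k}\xi\cdot D_1)]$ and $\xi\cdot D_1$ is not constant, $\kappa<1$. Define
$$p(s)=\frac{\mathbf E[(W-\mathbf E[W])e^{is\xi\cdot W}]}{\phi(s)},\qquad \Psi(s)=p(1-s)-p(1)-p(-s).$$
The function $\Psi$ is analytic near 0, and $\Psi(0)=0$.

We claim that $\Psi\not\equiv0$. Otherwise, because $\phi'/\phi=i\xi\cdot(p+\mathbf E[W])$, there is a constant $\beta$ such that
$$\phi(1+s)=\phi(1)\phi(s)e^{\beta s}$$
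near 0, and hence everywhere, as $\phi$ is entire. Taking $s=-1$ gives $e^\beta=\kappa$. Thus $|\phi(1+s)|\le\kappa^s|\phi(s)|$ for real $s$, and $\phi$ decays at a Gaussian rate. The bounded variable $\xi\cdot W$ would then have a real-analytic density, which is impossible.

Let $j>l$, and suppose that $s=b^{l-j}$ is small. Decompose $W$ into three independent parts, formed from the digits up to $l$, those from $l+1$ to $j$, and those after $j$. This gives
$$\mathbf E[e^{i\xi\cdot(W_j-W_l)}]=\frac{\phi(-1)\phi(1-s)}{\phi(-s)}=\kappa+O(s) \tag{7}$$
and
$$\begin{aligned}p_{jl}&:=\frac{\mathbf E[(W-\mathbf E[W])e^{i\xi\cdot(W_j-W_l)}]}{\mathbf E[e^{i\xi\cdot(W_j-W_l)}]}\\&=b^{-l}\{p(-1)-sp(-s)\}+b^{-j}p(1-s)\\&=b^{-l}\overline{p(1)}+b^{-j}p(1)+b^{-j}\Psi(s).\end{aligned} \tag{8}$$
The same definition gives $p_{lj}=\overline{p_{jl}}$ and $p_{jj}=0$.

For real $s$, put $R(s)=\operatorname{Re}\{(1+s)p(1)+s\Psi(s)\}$ if this is not identically zero, and call this case A. Otherwise $\operatorname{Re}p(1)=0$ and $\operatorname{Re}\Psi\equiv0$; we then put $R=\operatorname{Im}\Psi$ and call this case B. In either case,
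$$R(s)=s^r(v+O(s))$$
for an integer $r\ge0$ and a real vector $v\ne0$. In case B, $r\ge1$.

Take $J=\{m(r+2)^k:1\le k\le N\}$, where first $N$ and then $m$ will be large integers, and set
$$H(x,z)=\frac\eta2+\frac4{\kappa N^2}\sum_{j,l\in J}z_j\bar z_l\exp(-x\cdot\Sigma^{-1}Mp_{jl}).$$
This function is real, and each term satisfies (4) by the definition of $p_{jl}$.

We have $h(z)=\eta/2+4\kappa^{-1}|N^{-1}\sum z_j|^2$. By (7), for large $m$,
$$\mathbf E\Big[\Big|N^{-1}\sum_{j\in J}e^{i\xi\cdot W_j}-\phi(1)\Big|^2\Big]\le\frac2N.$$
Hence $\mathbf E[\log h(e_0)]$ is close to $\log(4+\eta/2)$ for large $N$, which proves (5).

As $M$ is nonsingular, for any real $y$ we can choose $x^*$ so that $x^*\cdot\Sigma^{-1}Mp_{jl}=yv\cdot p_{jl}$ for all $j,l$. In case A, if $m$ is large, then
$$v\cdot\operatorname{Re}p_{jl}=b^{-l}v\cdot R(b^{l-j})>0\qquad(j>l).$$
The off-diagonal terms of $H(x^*,\cdot)$ therefore tend to 0 as $y\to\infty$, and (6) follows once $4/(\kappa N)<\eta/2$.

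In case B, (8) reads $v\cdot p_{jl}=i(\alpha_j-\alpha_l+t_{jl})$ for $j>l$, where $\alpha_j=b^{-j}v\cdot\operatorname{Im}p(1)$ and
$$t_{jl}=b^{-j}v\cdot R(b^{l-j})\sim\|v\|^2b^{-j-r(j-l)}\qquad(m\to\infty).$$
The exponent $j+r(j-l)$ lies strictly between $j$ and $(r+1)j$, so different pairs give different multiples of $m$. List the $t_{jl}$ in decreasing order as $t_1,t_2,\dots$. Then every ratio $t_{k+1}/t_k$ tends to 0 as $m\to\infty$.

Starting from the last index, choose $y_k\in[0,2\pi/t_k)$ so that $t_k\sum_{k'\ge k}y_{k'}\equiv\pi\pmod{2\pi}$, and put $y=\sum y_k$. For large $m$,
$$|e^{iyt_k}+1|\le2\pi\sum_{k'<k}t_k/t_{k'}\le1/N$$
for all $k$. With $u_j'=u_je^{-iy\alpha_j}$, it follows that
$$H(x^*,u)\le\frac\eta2+\frac4{\kappa N^2}\Big(2\sum_j|u'_j|^2-\Big|\sum_j u'_j\Big|^2+N\Big)\le\frac\eta2+\frac{12}{\kappa N}.$$
This gives (6) for large $N$. □

Fix $J$, $x^*$ and $H$, and write $\boldsymbol\chi_n=(\chi_{n+j})_{j\in J}$. The next lemma is our substitute for Stein's identity. It holds conditionally on the remote digits, which lets us multiply the field by an arbitrary bounded function of them.

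**LEMMA 3.** *Let $0\le m\le n$, and let $V$ be a smooth vector field, supported in $\{\|x\|\le Lb^n\}$, with*

$$\|\nabla^rV(x)\|\le L(b^m+\|x\|)^{-1-r},\qquad r=0,1,2. \tag{9}$$

*Put $G(x)=H(b^{-n}x,\boldsymbol\chi_n(x))\Sigma^{-1}V(x)$ and*
$$F=f(W)Z\cdot G(X)-H(b^{-n}\theta,\boldsymbol\chi_n(X))\operatorname{div}V(\theta).$$
*Then*

$$\big|\mathbf E[F\mid\mathcal T_{4n}]\big|\le C(b^m+\|\theta\|)^{-3}\,\mathbf 1\{\|\theta\|\le L'b^n\}, \tag{10}$$

*where $C$ and $L'$ depend only on $L$, $H$ and the error model.*

PROOF. Since $Z$ is bounded, $F=0$ unless $\|\theta\|\le L'b^n$. For such $\theta$, put $\delta=(b^m+\|\theta\|)^{-1}$, so that $b^{-n}=O(\delta)$.

By (3), we may replace $\boldsymbol\chi_n(X)$ by $ue_n$ for a nonrandom $u\in\mathcal U$. Changing the digits after the $4n$th changes $W$ and $e_n$, and hence $F$, by $O(b^{-3n})=O(\delta^3)$. It therefore suffices to show that $\mathbf E[F]=O(\delta^3)$.

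Write $W=U+b^{-n}W_n$, where $U$ is independent of $\mathcal T_n$. The matrix $M$ is the mean Jacobian of $w\mapsto(w-c)f(w)$ at $W$. So the map
$$w\mapsto\mathbf E[(U+b^{-n}w-c)f(U+b^{-n}w)]$$
has Jacobian $b^{-n}M+O(b^{-2n})$ on bounded sets. Its value at $W_n$ has mean zero. Consequently,
$$\mathbf E[f(W)Z\mid\mathcal T_n]=b^{-n}M(W_n-\mathbf E[W])+O(b^{-2n}).$$
Similarly, $\mathbf E[f(W)ZZ^{\mathsf T}\mid\mathcal T_n]=\Sigma+O(b^{-n})$.

The field $\Phi(x)=H(b^{-n}x,ue_n)\Sigma^{-1}V(x)$ is $\mathcal T_n$-measurable, and $G(X)=\Phi(X)$. Within a bounded distance of $\theta$, we have $\|\nabla^r\Phi\|=O(\delta^{1+r})$ for $r\le2$. Taylor's formula gives
$$\begin{aligned}\mathbf E[f(W)Z\cdot G(X)\mid\mathcal T_n]&=b^{-n}M(W_n-\mathbf E[W])\cdot\Phi(\theta)+\operatorname{div}(\Sigma\Phi)(\theta)+O(\delta^3)\\&=H\operatorname{div}V(\theta)+b^{-n}\{HM(W_n-\mathbf E[W])+\Sigma\nabla_xH\}\cdot\Sigma^{-1}V(\theta)+O(\delta^3),\end{aligned}$$
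where $H$ and $\nabla_xH$ are evaluated at $(b^{-n}\theta,ue_n)$. The expression in braces has mean zero by (4), since $(W_n,e_n)$ is distributed as $(W,e_0)$. □

PROOF OF THEOREM 2. By (6) and the compactness of $\mathcal U$, there is a smooth, compactly supported probability density $w$ such that $H(x,u)\le\eta$ whenever $w(x)>0$ and $u\in\mathcal U$. Let $\tilde w$ be a smooth, compactly supported probability density that is positive on the closed unit disc. Put $w_m(x)=b^{-2m}w(b^{-m}x)$, and define $\tilde w_m$ likewise.

A smooth, compactly supported function with integral zero is the divergence of a smooth, compactly supported field. Choose such fields with $\operatorname{div}v=w-w_1$ and $\operatorname{div}\tilde v=\tilde w-w$. For $m\le n$, put
$$V_{m,n}(x)=\sum_{l=m}^{n-1}b^{-l}v(b^{-l}x),\qquad \tilde V_{m,n}(x)=b^{-m}\tilde v(b^{-m}x)+V_{m,n}(x).$$
Their divergences are $w_m-w_n$ and $\tilde w_m-w_n$. Summing geometric series shows that they satisfy the hypotheses of Lemma 3 with a single constant $L$.

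Let $n_0$ be a large integer and $n_k=4^kn_0$. The constants $C$ below do not depend on $n_0$, $k$ or $\theta$. Define the probability densities
$$\tau_k=\frac1{n_k}\sum_{m=n_0}^{n_0+n_k-1}\tilde w_m,\qquad s_k=\tfrac12(w_{n_k}+\tau_k).$$
If $b^{n_0-1}\ge L'$, then by keeping only the least $m\ge n_0$ with $b^m\ge\|\theta\|$ we find that

$$(b^{n_0}+\|\theta\|)^{-2}\,\mathbf 1\{\|\theta\|\le L'b^{n_k}\}\le Cn_k\tau_k(\theta). \tag{11}$$

For $k\ge1$, put
$$V_k=\tfrac12V_{n_{k-1},n_k}+\frac1{2n_{k-1}}\sum_{m=n_0}^{n_0+n_{k-1}-1}\tilde V_{m,n_k},$$
so that $\operatorname{div}V_k=s_{k-1}-w_{n_k}$. Define also
$$G_k(x)=H(b^{-n_k}x,\boldsymbol\chi_{n_k}(x))\Sigma^{-1}V_k(x),\qquad h_k=h\circ\boldsymbol\chi_{n_k},\qquad \rho_k=\inf_{l\ge k}\,(h_kh_{k+1}\cdots h_{l-1}),$$
where the empty product is 1. Then $\rho_k$ is Borel, $0\le\rho_k\le1$ and $\rho_k\le h_k\rho_{k+1}$. By (3), $\rho_{k+1}(X)$ agrees almost surely with a $\mathcal T_{4n_k}$-measurable variable.

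The $G_k$ are uniformly bounded, so
$$g=\sum_{k\ge1}16^{-k}\rho_{k+1}G_k$$
is a bounded Borel function. Fix $\theta$, and write
$$T_k=s_{k-1}(\theta)\,\mathbf E[\rho_k(X)],\qquad T=\sum_{k\ge1}16^{-k}T_k<\infty.$$

We first bound the cross term in the risk. Apply Lemma 3 to each field in the convex combination defining $V_k$. For large $n_0$, the corresponding average of the numbers $b^{-m}$ is at most $Cn_0b^{-n_0}/n_k$. By (11), the average of the right-hand sides of (10) is then at most $Cn_0b^{-n_0}\tau_k(\theta)$, and this is at most $\eta\tau_k(\theta)$ for large $n_0$.

If $s_{k-1}(\theta)>0$, then $\|b^{-n_k}\theta\|\le Cb^{-n_k/2}$. Since $h\ge\eta/2$, for large $n_0$ this implies $H(b^{-n_k}\theta,\cdot)\ge h/2$ on $\mathcal U$. If $w_{n_k}(\theta)>0$, then $H(b^{-n_k}\theta,\cdot)\le\eta$ on $\mathcal U$. Fixing $n_0$ large enough for all of these statements, we obtain
$$\begin{aligned}\mathbf E[f(W)\rho_{k+1}(X)Z\cdot G_k(X)]&\ge\tfrac12s_{k-1}(\theta)\,\mathbf E[h_k(X)\rho_{k+1}(X)]-\eta\{w_{n_k}(\theta)+\tau_k(\theta)\}\,\mathbf E[\rho_{k+1}(X)]\\&\ge\tfrac12T_k-2\eta T_{k+1}.\end{aligned}$$
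Summing over $k$ gives

$$\mathbf E[f(W)Z\cdot g(X)]\ge(\tfrac12-32\eta)T=T/4. \tag{12}$$

For the quadratic term, (9) and (11) give $\|G_k(X)\|^2\le Cn_ks_k(\theta)$. By the Cauchy–Schwarz inequality and $\rho_{k+1}^2\le\rho_{k+1}$,

$$\mathbf E[f(W)\|g(X)\|^2]\le C\sum_{k\ge1}2^k16^{-2k}n_kT_{k+1}\le Cn_0T. \tag{13}$$

It follows from (12) and (13) that, for $0<a\le1/(4Cn_0)$ and every $\theta$,
$$\mathbf E[f(W)\|Z-ag(X)\|^2]-\mathbf E[f(W)\|Z\|^2]\le-aT/4.$$

It remains to see where $T>0$. Suppose that $u_{n_k+j}(\theta)\to1$ as $k\to\infty$ for each $j\in J$. Then $\log h_k(X)-\log h(e_{n_k})\to0$ almost surely. Moreover, $\log h(e_{n_k})$ differs by a uniform $o(1)$ from a bounded function of the digits numbered $n_k+1,\dots,n_{k+1}$. These blocks of digits are independent. The strong law of large numbers and (5) show that $h_1(X)\cdots h_k(X)\to\infty$ almost surely.

All the factors are positive, so $\rho_k(X)>0$ almost surely for every $k$. Since $s_{k-1}(\theta)>0$ for large $k$, we have $T>0$.

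By Lemma 1, this applies to every $\theta$ in the dense group $\Delta_+$. In case (i), it also applies whenever the coordinates of $\theta$ in a basis of $\Lambda$ have base $b$ digits equal to 0 in places $n_k+1,\dots,n_k+k$ for all $k$. These places have density zero. The mass distribution principle, applied with independent uniform digits in the other places, shows that such $\theta$ form a set of Hausdorff dimension 2. □

We now return to the convention that $\mathbf E$ is taken under the error law. The admissibility assertions rest on the following version of the standard argument of Blyth (1951) and James and Stein (1961). Since the loss is convex, randomized estimators need not be considered.

**LEMMA 4.** *Let $\Gamma$ be a closed subgroup of $\mathbf R^d$ with Haar measure $d\theta$. Let $U,U'$ be i.i.d. with mean zero, bounded by $A$, and taking values in one coset of $\Gamma$. For Borel $g$ and continuous, compactly supported $\alpha$, put*
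$$Q=\int_\Gamma\alpha(\theta)^2\,\mathbf E[\|g(\theta+U)\|^2]\,d\theta,\qquad \mathcal E=\int_\Gamma\mathbf E[(\alpha(\theta+U-U')-\alpha(\theta))^2]\,d\theta.$$
*If $Q<\infty$, then*

$$\Big|\int_\Gamma\alpha(\theta)^2\,\mathbf E[U\cdot g(\theta+U)]\,d\theta\Big|\le2A\sqrt{Q\mathcal E}. \tag{14}$$

*If $d\le2$ and $\mathbf E[\|U-g(\theta+U)\|^2]\le\mathbf E[\|U\|^2]$ for almost all $\theta\in\Gamma$, then $g=0$ almost everywhere on the coset.*

PROOF. The integral in (14) is the integral of $g(x)\cdot\mathbf E[U\alpha(x-U)^2]$ over the coset. Since $\mathbf E[U\alpha(x-U')^2]=0$,
$$\|\mathbf E[U\alpha(x-U)^2]\|\le2A\,\mathbf E[\alpha(x-U)^2]^{1/2}\,\mathbf E[(\alpha(x-U)-\alpha(x-U'))^2]^{1/2}.$$
The Cauchy–Schwarz inequality gives (14).

The risk inequality implies that $Q$ is finite and, with (14), that $Q\le16A^2\mathcal E$. Take $\alpha(\theta)=1\wedge(2-\log\|\theta\|/\log R)^+$. For $d\le2$, a ball of radius $r\ge1$ in $\Gamma$ has measure $O(r^2)$, so $\mathcal E=O(1/\log R)$. Let $R\to\infty$. □

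PROOF OF THEOREM 1. Half of the criterion for a density was noted in the proof of Lemma 1. The other half is the classical observation [cf. Erdős (1939)] that, for $\xi\in\Lambda^*$, the characteristic function is constant along the sequence $b^n\xi$.

For $d=2$, apply Theorem 2 if there is no density, and Lemma 4 with $\Gamma=\mathbf R^2$ if there is one.

For $d\ge3$, Stein's (1956) argument applies. Take $g(x)=\Sigma^{-1}x/(R^2+\|x\|^2)$, where $\Sigma$ is the covariance of $Z$, and put $q=R^2+\|\theta\|^2$. Taylor's formula gives
$$\mathbf E[Z\cdot g(X)]\ge(d-2)q^{-1}-Cq^{-3/2},\qquad \mathbf E[\|g(X)\|^2]\le Cq^{-1}.$$
So $X-ag(X)$ dominates $X$ for large $R$ and small $a$.

Let $d=1$, and suppose that $X-g(X)$ is at least as good as $X$. By translation, it suffices to show that $g(Z)=0$ almost surely. Write $Z=U+b^{-n}Z'$, where $Z'=W_n-\mathbf E[W]$. Then $U$ is centered, is independent of $Z'$, and lies in a coset of $\Gamma=b^{-n}\Lambda$.

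Use counting measure on $\Gamma$ and $\alpha(\theta)=1\wedge(2-b^{-n}|\theta|)^+$. Then $\sum\alpha^2\le Cb^{2n}$ and $\mathcal E\le C$, with $C$ independent of $n$. Put $Q_n=\sum_\theta\alpha(\theta)^2\,\mathbf E[g(\theta+Z)^2]$. Applying (14) conditionally on $Z'$, and the Cauchy–Schwarz inequality to the term in $Z'$, we get
$$Q_n\le2\sum_\theta\alpha(\theta)^2\,\mathbf E[(U+b^{-n}Z')g(\theta+Z)]\le C\sqrt{Q_n}.$$
Thus $Q_n$ is bounded. For large $n$, we have $\alpha(x-U)=1$ whenever $x$ is in the support of $U$. Hence
$$\mathbf E[g(Z)^2]=\sum_x\mathbf P(U=x)\,\mathbf E[g(x+b^{-n}Z')^2]\le Q_n\max_x\mathbf P(U=x)\le C\sup_x\mathbf P(|Z-x|\le Cb^{-n}).$$

The right-hand side tends to 0 because $W$ has no atoms. Indeed, the atoms of largest mass would form a finite nonempty set $S$ with $bS-\mathcal D\subset S$, which is impossible on comparing diameters. □

PROOF OF THEOREM 3. The exit law has mean zero and no atoms. Comparison with a half-plane containing $O$ shows that it is absolutely continuous with respect to length on each of the countably many sides.

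Let $B$ be the set of boundary points that lie on no side, and let $\theta\ne0$. If $x\in B$ and $x-\theta\in\partial O$, then $[x-\theta,x]$ is a full chord of $O$. The length of a chord parallel to $\theta$ is a concave function of its offset. If there were three such points $x$, this length would be constant between the outer two, and the middle point would lie on a side.

Hence $\mathbf P(\theta+Z\in B)=0$ for all $\theta\ne0$. If $\mathbf P(Z\in B)>0$, we therefore dominate $X$ by replacing it with 0 whenever $X\in B$.

Suppose that $\mathbf P(Z\in B)=0$, and fix $e$ with $\mathbf P(Z\in S_e)>0$. The set $S_e$ consists of at most two parallel segments, so it lies in a coset $\Gamma'$ of a group $\Gamma=\mathbf Re+\mathbf Zv$. The other sides meet each coset of $\Gamma$ in a countable set. So $\{X\in\Gamma'\}$ agrees almost surely with $\{Z\in S_e\}$ if $\theta\in\Gamma$, and is null otherwise. If $\mathbf E[Z\mid Z\in S_e]\ne0$, we dominate $X$ by subtracting this vector whenever $X\in\Gamma'$.

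Finally, suppose that all these conditional means vanish and that $X-g(X)$ is at least as good as $X$. By Lemma 4, $g=0$ Lebesgue almost everywhere. Fix $e$ as before. Haar measure on $\Gamma$, convolved with length on a side not parallel to $e$, is absolutely continuous in the plane. So for almost all $\theta\in\Gamma$, $g(\theta+Z)=0$ almost surely on $\{Z\notin S_e\}$.

Lemma 4 now applies to $\Gamma$ and the conditional law of $Z$ given $Z\in S_e$. It shows that $g=0$ almost everywhere on $S_e$ with respect to length. Thus $g(Z)=0$ almost surely, and by translation $g(\theta+Z)=0$ almost surely for every $\theta$. □

**REMARK 1.** The matrix $M$ would vanish if we could integrate by parts against the law of $W$ as we do against Lebesgue measure. It equals $I$ for every exponential tilt $f(w)\propto e^{t\cdot w}$. Its nonsingularity is an open and dense condition in the $C^2$ topology, because along the segment $(1-t)f+t$ its determinant is a polynomial in $t$ that equals 1 at $t=1$.

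The condition cannot be omitted. In the integral planar case, write $W-\mathbf E[W]=U+b^{-n}Z'$ as in the proof of Theorem 1, with $n$ large, and use the weight
$$1-b^{-n}U^{\mathsf T}\operatorname{Cov}(U)^{-1}Z'.$$
Given $Z'$, the reweighted error has mean zero and lies in a coset of $b^{-n}\Lambda$. Applying (14) conditionally on $Z'$, with counting measure and the logarithmic cutoff of Lemma 4, shows that $X$ is admissible. For the square of the Cantor set, this weight is a smooth positive function of $W$. Thus two error laws with the same null sets, and with density ratio uniformly as close to 1 as we please, can differ as to the admissibility of $X$.

**REMARK 2.** By Lemma 4, an estimator that dominates $X$ for bounded planar errors has the same risk as $X$ at Lebesgue almost every $\theta$. The set of strict improvement in case (i) of Theorem 2 therefore has the largest possible dimension, and no estimator can improve on a set of positive area.

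**REMARK 3.** A sum of independent copies of an integral $W$ is again integral, and its characteristic function has the same zeros. So if $d=2$, $Z=W-\mathbf E[W]$ and $W$ has no density, the sample mean is dominated by a function of the sample mean at every sample size, even though its standardized law tends to the normal.

**REMARK 4.** We have not treated irrational algebraic bases, self-similar laws involving rotations or unequal ratios, or Brownian exit laws of domains with fractal boundaries. It would be interesting to know whether $X$ is admissible for the exit law of the von Koch snowflake.

## REFERENCES

BERGER, J. O. (1976). Inadmissibility results for the best invariant estimator of two coordinates of a location vector. *Ann. Statist.* **4** 1065–1076.

BEURLING, A. and HELSON, H. (1953). Fourier–Stieltjes transforms with bounded powers. *Math. Scand.* **1** 120–126.

BLACKWELL, D. (1951). On the translation parameter problem for discrete variables. *Ann. Math. Statist.* **22** 393–399.

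BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

BROWN, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

EATON, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20** 1147–1179.

ERDŐS, P. (1939). On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* **61** 974–976.

EVANS, S. N. and STARK, P. B. (1996). Shrinkage estimators, Skorokhod's problem and stochastic integration by parts. *Ann. Statist.* **24** 809–815.

FATHI, M., GOLDSTEIN, L., REINERT, G. and SAUMARD, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50** 2737–2766.

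JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–380. Univ. California Press, Berkeley.

LABOURIAU, R. (2026). Weak information geometry: Riemannian structures from distributional inference functions and Stein discrepancies. Preprint, arXiv:2607.11246.

PORTNOY, S. L. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. *Ann. Statist.* **3** 448–450.

STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 197–206. Univ. California Press, Berkeley.

STEIN, C. (1959). The admissibility of Pitman's estimator of a single location parameter. *Ann. Math. Statist.* **30** 970–979.

STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
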